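\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{\textbf{Dynamic String-Averaging for Fully Inconsistent Problems with Recurrent Controls and Nonsummable Perturbations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

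\begin{abstract}
\noindent In 2025 Barshad and Censor proved that their General Dynamic String-Averaging (GDSA) method converges and withstands summable perturbations, provided that its output operators share a fixed point and each of them recurs with bounded gaps. We extend this theorem to situations where all three requirements fail. The conclusion which survives is that the difference of any two orbits converges. We prove it under a ``replay'' condition, which follows from the original hypotheses and also holds for every bounded orbit of a recurrent control, however long the gaps. The convergence is strong in finite dimension and for projection methods that use a compact set. It is weak in every Hilbert space if the condition holds uniformly. The perturbations only need to have partial sums which are of bounded variation up to a square summable sequence, and we show that no larger class works for all admissible sequences of firmly nonexpansive operators. For bounded orbits of projection methods with convex analytic constraints in a Euclidean space, no condition on the control is needed.
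\end{abstract}

\section{Introduction}

String-averaging methods originate in \cite{CEH}, and their dynamic version, in which strings and weights change along the iterations, in \cite{CZ}. Barshad and Censor \cite{BC} introduced the General Dynamic String-Averaging (GDSA) algorithm for input operators $U_1,\dots,U_m$ that need not have a common fixed point. Its $k$th step is a relaxation of an output operator $W_k$, which is a convex combination of compositions of the inputs. Their main result (Theorem \ref{thm:BC} below) gives convergence and resilience to summable perturbations, assuming that each $W_k$ recurs with bounded gaps and that $C:=\cap_k\Fix W_k$ is nonempty. The sequel \cite{BC2} relies on the same convergence theorem; see also \cite{BC3} for infinitely many input operators.

The assumption $C\ne\emptyset$ moves consistency from the inputs to the outputs, and a change of weights usually destroys it. For instance, two different weighted averages of the projections onto two points have no common fixed point. We call a problem with $C=\emptyset$ \emph{fully inconsistent}. Its orbits cannot be expected to converge. However, the points of $C$ are exactly the constant orbits, so the theorem of \cite{BC} can be read as saying that \emph{the difference of two orbits converges}. In other words, the initial point and the perturbations affect the long-run behavior only through one translation vector. This statement is meaningful when $C=\emptyset$.

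In the present paper we prove it for ``replayable'' orbits (Definition \ref{def:replay}). Our main result, Theorem \ref{thm:main}, contains the theorem of \cite{BC} and improves it in three respects. First, $C$ may be empty and no operator has to be repeated exactly: weak convergence holds for all bounded orbits of uniformly recurrent controls. Second, strong convergence needs no bound on the gaps. In finite dimension, or for projection methods with one compact set, it holds for all bounded orbits of recurrent controls, and we deduce an almost sure result for stationary ergodic controls. Third, the errors may be of the form $a^k+b^{k+1}-b^k$, with $\{a^k\}$ summable and $\{b^k\}$ merely square summable. Theorem \ref{thm:opt} shows in what sense this class is the largest possible. Examples \ref{ex:unb} and \ref{ex:adm} show that boundedness cannot be dropped, and that $C\neq\emptyset$ cannot simply be replaced by boundedness in the theorem of \cite{BC}. For projections onto a large class of sets in a Euclidean space, however, boundedness alone suffices (Theorem \ref{thm:lnc}).

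Earlier work on fully inconsistent problems follows three directions. For cyclic projections, convergence to a cycle goes back to Gubin, Polyak and Raik \cite{GPR}. For arbitrary controls and affine or polyhedral sets, the results of \cite{Mes,BT,RC} give boundedness. For independent random controls, \cite{HLS} gives convergence in distribution. Related results in dynamics concern almost periodic contractive processes \cite{Ish} and isometric cocycles over minimal systems \cite{CNP}. Differences of orbits of a single operator are studied in \cite{BDM}. We know of no earlier convergence theorem for fully inconsistent problems under general recurrent controls. When $C\ne\emptyset$, unbounded gaps have been treated before, in \cite{EKN} for finite dimension and in \cite{Tse,AR} for quasi-cyclic controls.

Several ideas below are borrowed. The divergent series in Definition \ref{def:replay} comes from quasi-cyclic controls, and the uniqueness argument for cluster points is Opial's \cite{Op}. Lemma \ref{lem:pert} uses an auxiliary iterate as in perturbed iterate analysis \cite{Man}, and shows that a perturbed orbit is an almost-orbit in the sense of \cite{MK}. The new step is Lemma \ref{lem:key}, in which late portions of the orbits, moved back to time zero, take over the role of common fixed points.

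Section \ref{sec:pre} collects the background, and Section \ref{sec:pert} is devoted to perturbations. Section \ref{sec:main} contains the main theorem, preceded by its lemmata and followed by its consequences and limitations. Section \ref{sec:sm} treats superiorization, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\HH$ be a real Hilbert space and $\NN:=\{0,1,\dots\}$. Our notations are as follows.
\begin{itemize}
\item $Id$ is the identity, $\Fix S$ is the fixed point set of $S$, and $P_K$ is the metric projection onto a nonempty, closed and convex set $K$.
\item $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
\item An \emph{interval} $J$ is a nonempty finite set of consecutive natural numbers, and $|J|$ is its cardinality. A subset of $\NN$ has \emph{bounded gaps} if it meets all sufficiently long intervals.
\item $S_\lambda:=Id+\lambda(S-Id)$ is the $\lambda$-relaxation of $S:\HH\to\HH$.
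\item $\|S-T\|_N:=\sup_{\|x\|\le N}\|Sx-Tx\|$.
\item $G_S(x,y):=(x-y)-(Sx-Sy)$ and $L_S(x,y):=\|x-y\|^2-\|Sx-Sy\|^2$.
\end{itemize}

\begin{defn}
For $\rho\ge0$, an operator $S$ is \emph{$\rho$-firmly nonexpansive} if $L_S\ge\rho\|G_S\|^2$ or, equivalently,
\begin{equation}\label{eq:coco}
2\ip{G_S(x,y)}{x-y}\ge(1+\rho)\|G_S(x,y)\|^2\quad\text{for all }x,y.
\end{equation}
The cases $\rho=0$ and $\rho=1$ are called \emph{nonexpansive} and \emph{firmly nonexpansive}. The latter is equivalent to $\ip{Sx-Sy}{G_S(x,y)}\ge0$.
\end{defn}

\begin{lem}\label{lem:relax}
Let $S$ be $\rho$-firmly nonexpansive, $\varepsilon>0$ and $\lambda\in[\varepsilon,1+\rho-\varepsilon]$. Set $\gamma:=\varepsilon/(1+\rho-\varepsilon)$ and $\kappa:=\varepsilon/(1+\rho)\le1/2$. Then $S_\lambda$ is $\gamma$-firmly nonexpansive, and $S_\lambda=\kappa S+(1-\kappa)S_\mu$, where $\mu\in[0,1+\rho]$ and $S_\mu$ is nonexpansive.
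\end{lem}
\begin{proof}
Use \eqref{eq:coco} and $G_{S_\lambda}=\lambda G_S$, and take $\mu:=(\lambda-\kappa)/(1-\kappa)$.
\end{proof}

\begin{thm}\label{thm:classic}
\begin{enumerate}
\item If $S:\HH\to\HH$ is nonexpansive, $x^n\rightharpoonup x$ and $x^n-Sx^n\to v$, then $x-Sx=v$.
\item A firmly nonexpansive map from a subset of $\HH$ into $\HH$ has a firmly nonexpansive extension to $\HH$.
\end{enumerate}
\end{thm}
\begin{proof}
These are Browder's demiclosedness principle and the Kirszbraun--Valentine theorem; see Chapters 4 and 23 in \cite{book}.
\end{proof}

\begin{alg}\label{alg}
Given $\rho\ge0$, $\varepsilon>0$, $\rho$-firmly nonexpansive operators $W_k:\HH\to\HH$ and numbers $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$, iterate
\[
x^{k+1}:=T_kx^k,\qquad T_k:=Id+\lambda_k(W_k-Id).
\]
\end{alg}

We call $\{(W_k,\lambda_k)\}$ the \emph{control}. An \emph{orbit from time $n$} is a sequence $\{x^k\}_{k\ge n}$ satisfying this recurrence, and an \emph{orbit} is an orbit from time $0$. The distance between two orbits is nonincreasing, so if one orbit is bounded, then all are. The constant orbits are the points of $C:=\cap_k\Fix W_k$. The constants $\gamma$ and $\kappa$ always refer to Lemma \ref{lem:relax}.

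The \emph{GDSA method} is the following special case. For $i=1,\dots,m$, let $U_i$ be the $\alpha_i$-relaxation of a firmly nonexpansive operator, where $\alpha_i\in(0,2]$. Fix a positive integer $M$. A \emph{string} is a tuple $t=(t_1,\dots,t_q)$ of indices with $1\le q\le M$, and $V_t:=U_{t_q}\cdots U_{t_1}$. Given probability vectors $\omega_k$ on the finite set of strings, put
\[
W_k:=\sum_t\omega_k(t)V_t.
\]
These operators are $\rho$-firmly nonexpansive with $\rho:=\min\{1,M^{-1}\min_i(2-\alpha_i)/\alpha_i\}$; see the proof of Lemma 4.7 in \cite{BC}.

\begin{defn}
The sequence $\{W_k\}$ is \emph{$\limsup$-admissible} if $\{k\mid W_k=W_j\}$ has bounded gaps for each $j$. An operator $S$ is \emph{approximately shrinking} if $x^n-Sx^n\to0$ implies $\dist(x^n,\Fix S)\to0$ for every bounded sequence $\{x^n\}$. A family of closed convex sets $C_j$ with nonempty intersection is \emph{boundedly regular} if every bounded sequence with $\dist(x^n,C_j)\to0$ for all $j$ satisfies $\dist(x^n,\cap_jC_j)\to0$.
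\end{defn}

\begin{thm}\label{thm:BC}
For the GDSA method, let $\{W_k\}$ be $\limsup$-admissible and $C\ne\emptyset$. Then each orbit converges weakly to a point of $C$, and $\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma\|x^{k+1}-x^k\|^2$ for $z\in C$. The convergence is strong if all $W_k$ are approximately shrinking and $\{\Fix W_k\}$ is boundedly regular. The convergence assertions persist for $y^{k+1}=T_k(y^k+\beta_kv^k)$, where $\beta_k>0$, $\sum\beta_k<\infty$ and $\{v^k\}$ is bounded.
\end{thm}
\begin{proof}
See Theorem 4.8 in \cite{BC}.
\end{proof}

\section{Tolerable perturbations and their optimality}\label{sec:pert}

\begin{defn}
A sequence $\{e^k\}\subset\HH$ is \emph{tolerable} if
\[
e^k=a^k+b^{k+1}-b^k,\qquad\text{where }\sum\|a^k\|<\infty\text{ and }\sum\|b^k\|^2<\infty.
\]
A \emph{perturbed orbit} is a sequence $\{y^k\}_{k\ge0}$ whose errors $e^k:=y^{k+1}-T_ky^k$ are tolerable.
\end{defn}

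The perturbations in Theorem \ref{thm:BC} satisfy $\|e^k\|\le\beta_k\|v^k\|$, so they are tolerable. For $v\ne0$ and $1/2<r\le1$, the sequence $e^k=(-1)^k(k+1)^{-r}v$ has $\sum\|e^k\|=\infty$, yet it is tolerable, with $b^k:=-\sum_{i\ge k}e^i$.

\begin{lem}\label{lem:pert}
Let $\{y^k\}$ be a perturbed orbit.
\begin{enumerate}
\item There are numbers $\delta_n\to0$ such that the orbit from time $n$ with $x^n=y^n$ satisfies $\|y^k-x^k\|\le\delta_n$ for all $k\ge n$.
\item For each orbit $\{z^k\}$, the sequence $\|y^k-z^k\|$ converges and $\sum\|G_{T_k}(y^k,z^k)\|^2<\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
For any orbit $\{x^k\}$ from time $n$, put $w^k:=y^k-b^k-x^k$ and $g^k:=G_{T_k}(y^k,x^k)$. Then $w^{k+1}=w^k-g^k+a^k$. By Lemma \ref{lem:relax} and \eqref{eq:coco},
\begin{align}
\|w^{k+1}-a^k\|^2&=\|w^k\|^2-2\ip{g^k}{y^k-x^k}+2\ip{g^k}{b^k}+\|g^k\|^2\notag\\
&\le\|w^k\|^2-\frac\gamma2\|g^k\|^2+\frac2\gamma\|b^k\|^2.\label{eq:energy}
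\end{align}
Induction on $k\ge n$ gives
\[
\|w^k\|\le\Big(\|w^n\|^2+\frac2\gamma\sum_{n\le i<k}\|b^i\|^2\Big)^{1/2}+\sum_{n\le i<k}\|a^i\|.
\]
If $x^n=y^n$, then $w^n=-b^n$, and (i) follows because $b^k\to0$.

By (i), $\|y^k-z^k\|\le\delta_n+\|y^n-z^n\|$ for $k\ge n$, so $\|y^k-z^k\|$ converges. Finally, take $n=0$ and $x^k=z^k$, and let $B:=\sup\|w^k\|<\infty$. The left side of \eqref{eq:energy} is at least $\|w^{k+1}\|^2-2B\|a^k\|$, and summation yields $\sum\|g^k\|^2<\infty$.
\end{proof}

Every error sequence outside this class destroys convergence for some admissible problem.

\begin{thm}\label{thm:opt}
Suppose that $\{e^k\}\subset\HH$ is not tolerable. Then there are a Hilbert space $\widetilde\HH\supset\HH$ and a $\limsup$-admissible sequence $\{W_k\}$ of orthogonal projections onto closed linear subspaces of $\widetilde\HH$ such that every solution of $y^{k+1}=W_ky^k+e^k$ is unbounded.
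\end{thm}
\begin{proof}
\emph{Step 1: reserving times for repetitions.} Let $\mathcal S$ be the space of sums of a sequence of bounded variation and a square summable sequence. Tolerability means that the partial sums $s^k:=\sum_{i<k}e^i$ form a member of $\mathcal S$. Subsequences of members of $\mathcal S$ belong to $\mathcal S$, and consecutive differences of members of $\mathcal S$ are square summable.

Suppose that the subsequences of $\{s^k\}$ indexed by $k\not\equiv0$ and by $k\not\equiv2\pmod3$ both belong to $\mathcal S$. Then $\{s^{3l+1}\}_l\in\mathcal S$, while $s^{3l}-s^{3l+1}$ and $s^{3l+2}-s^{3l+1}$ are square summable. Hence $\{s^k\}\in\mathcal S$, a contradiction. So one of these two index sets, say $\{n_0<n_1<\cdots\}$, has the property that $f^l:=s^{n_{l+1}}-s^{n_l}$ is not tolerable.

\emph{Step 2: test sequences.} Fix $l_*\in\NN$. For finitely supported $\varphi=\{\varphi^l\}_{l\ge l_*}\subset\HH$, put $\varphi^{l_*-1}:=0$ and
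\[
|\varphi|:=\max\Big\{\sup_l\|\varphi^l\|,\ \Big(\sum_{l\ge l_*}\|\varphi^l-\varphi^{l-1}\|^2\Big)^{1/2}\Big\}.
\]
The functional $\sum\ip{f^l}{\varphi^l}$ is unbounded in this norm. Otherwise the Hahn--Banach theorem in $c_0(\HH)\times\ell^2(\HH)$ would represent it as $\sum\ip{a^l}{\varphi^l}-\sum\ip{b^l}{\varphi^l-\varphi^{l-1}}$, with $a\in\ell^1(\HH)$ and $b\in\ell^2(\HH)$. Then $f^l=a^l+b^{l+1}-b^l$ for $l\ge l_*$, and $\{f^l\}$ would be tolerable. We can therefore choose $0=l_1<l_2<\cdots$ and sequences $\varphi_j$ supported in $[l_j,l_{j+1})$ such that $|\varphi_j|\le1$ and $\sum_l\ip{f^l}{\varphi_j^l}\ge2^j$.

\emph{Step 3: the operators.} Let $\widetilde\HH:=\bigoplus_{j\ge1}(\HH\oplus\RR)$, and embed $\HH$ isometrically by $x\mapsto(2^{-j/2}(x,0))_j$. The unit vectors
\[
\psi_j^l:=\big(\varphi_j^l/2,\ (1-\|\varphi_j^l\|^2/4)^{1/2}\big)
\]
satisfy $\|\psi_j^l-\psi_j^{l-1}\|\le\|\varphi_j^l-\varphi_j^{l-1}\|$. For $l_j\le l<l_{j+1}$, let $W_{n_l}$ project the $j$th component onto $\RR\psi_j^{l-1}$ and leave the others unchanged.

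The remaining times form an arithmetic progression. Partition it into infinite arithmetic progressions $\Gamma_{-1},\Gamma_0,\Gamma_1,\dots$. On $\Gamma_{-1}$ use $Id$. On $\Gamma_l$, where $l_j\le l<l_{j+1}$, use $Id$ before time $n_{l_{j+1}}$ and $W_{n_l}$ afterwards. Each operator occurs along an infinite arithmetic progression, so the sequence is $\limsup$-admissible.

\emph{Step 4: unboundedness.} Fix $j$, let $Y^l$ be the $j$th component of $y^{n_l}$, and put $\sigma_l:=\ip{Y^l}{\psi_j^{l-1}}$. No repeated operator acts on this component before time $n_{l_{j+1}}$. Thus, for $l_j\le l<l_{j+1}$, we have $Y^{l+1}=\sigma_l\psi_j^{l-1}+2^{-j/2}(f^l,0)$, whence
\[
2^{-j/2-1}\ip{f^l}{\varphi_j^l}=\sigma_{l+1}-\sigma_l+\tfrac12\sigma_l\|\psi_j^l-\psi_j^{l-1}\|^2.
\]
Summing over these $l$ gives $2^{j/2-1}\le\frac52\sup_k\|y^k\|$ for every $j$.
\end{proof}

The projections in Theorem \ref{thm:opt} are not generated by finitely many inputs, and we do not claim its conclusion for that smaller class. The exponent $2$, however, is optimal even for one operator in the plane.

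\begin{example}
Let $K:=\{(p,q)\in\RR^2\mid q\le-p^2\}$. The operator $U:=Id-P_K$ is firmly nonexpansive and fixes $0$. Put $p_k:=(-1)^k(k+1)^{-1/2}$, $t_k:=\sum_{i<k}p_i^2$ and
\[
y^k:=\big(p_k(1+2t_{k+1}),\,t_k\big),\qquad w^k:=\Big(\sum_{i\ge k}p_i,\,t_k\Big),\qquad b^k:=y^k-w^k.
\]
Since $y^k=(p_k,-p_k^2)+t_{k+1}(2p_k,1)$, we have $P_Ky^k=(p_k,-p_k^2)=w^k-w^{k+1}$. Hence $y^{k+1}=Uy^k+b^{k+1}-b^k$. Here $\|b^k\|=O(k^{-1/2}\log k)$, so $\sum\|b^k\|^r<\infty$ for all $r>2$, but $\{y^k\}$ is unbounded.
\end{example}

\section{Convergence and perturbation resilience in the fully inconsistent case}\label{sec:main}

\subsection{Replays, returns and recurrent controls}

A replay reassembles the beginning of the control from steps taken at other times, so that the corresponding points of an orbit almost fit together.

\begin{defn}\label{def:replay}
Let $\{z^k\}$ be an orbit, $R>0$ and $N\ge1$. An \emph{$N$-replay} is a tuple $(k_0,\dots,k_N)$ of natural numbers, not necessarily distinct or increasing, such that $\|z^{k_0}\|\le R$ and
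\begin{equation}\label{eq:replay}
\|W_{k_j}-W_j\|_N\le\frac1N,\qquad\|z^{k_{j+1}}-T_jz^{k_j}\|\le\frac1N\qquad(0\le j<N).
\end{equation}
The orbit is \emph{replayable} if, for some $R$ and every $N$, there are pairwise disjoint intervals $J_1,J_2,\dots$, each containing an $N$-replay, with $\sum_l1/|J_l|=\infty$. It is \emph{uniformly replayable} if, for some $R$ and every $N$, all sufficiently long intervals contain an $N$-replay.
\end{defn}

A uniformly replayable orbit is evidently replayable.

\begin{defn}
A time $\tau$ is an \emph{$N$-return} if $\|W_{\tau+j}-W_j\|_N+|\lambda_{\tau+j}-\lambda_j|\le1/N$ for $0\le j<N$. The control is \emph{recurrent} if it has infinitely many $N$-returns for each $N$. It is \emph{uniformly recurrent} if the $N$-returns have bounded gaps for each $N$.
\end{defn}

\begin{rem}\label{rem:data}
For the GDSA method, $\|W_k-W_l\|_N\le c(1+N)\sum_t|\omega_k(t)-\omega_l(t)|$ with a constant $c$, so recurrence can be checked on the data $(\omega_k,\lambda_k)$. Any control whose initial blocks all occur infinitely often is recurrent. Periodic, Sturmian and almost periodic data give uniformly recurrent controls, and in the last case all $W_k$ may be distinct.
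\end{rem}

\begin{prop}\label{prop:suff}
\begin{enumerate}
\item If $\{W_k\}$ is $\limsup$-admissible, then every constant orbit is uniformly replayable, whatever the $\lambda_k$ are.
\item An orbit $\{z^k\}$ is replayable if, for some $R$ and every $N$, there are infinitely many $N$-returns $\tau$ with $\|z^\tau\|\le R$. In particular, bounded orbits of recurrent controls are replayable.
\item Bounded orbits of uniformly recurrent controls are uniformly replayable.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Every long enough interval contains times $k_j$ with $W_{k_j}=W_j$ for $0\le j\le N$. Both quantities in \eqref{eq:replay} then vanish.

(ii), (iii) Fix $N$, and put $R_0:=R$ and $R_{j+1}:=R_j+\|T_j0\|+1$. We have
\[
\|T_{\tau+j}x-T_jx\|\le(1+\rho)\|W_{\tau+j}x-W_jx\|+|\lambda_{\tau+j}-\lambda_j|\,\|x-W_jx\|.
\]
So there is $N'\ge N$ such that $\|T_{\tau+j}-T_j\|_{R_N}\le1/N$ for all $N'$-returns $\tau$ and all $j<N$. If also $\|z^\tau\|\le R$, then induction gives $\|z^{\tau+j}\|\le R_j$ for $j\le N$. Thus $(\tau,\dots,\tau+N)$ is an $N$-replay lying in an interval of cardinality $N+1$, and both assertions follow.
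\end{proof}

\subsection{The convergence theorem}

In this subsection $\{z^k\}$ is a replayable orbit, with $R$ as in Definition \ref{def:replay}, and $\{y^k\}$ is a perturbed orbit. We write
\[
d^k:=y^k-z^k,\qquad g^k:=G_{T_k}(y^k,z^k),\qquad\osc J:=\max_{k,l\in J}\|d^k-d^l\|.
\]
A sequence of times $\{\tau_n\}$ is \emph{good} if there are intervals $I_n\ni\tau_n$ and integers $N_n\to\infty$ such that $I_n$ contains an $N_n$-replay, $\min I_n\to\infty$ and $\osc I_n\to0$. Subsequences of good sequences are good.

\begin{lem}\label{lem:good}
A good sequence exists. If $\{z^k\}$ is uniformly replayable, then every sequence of times tending to infinity has a good subsequence.
\end{lem}
\begin{proof}
Since $d^{k+1}-d^k=-g^k+a^k+b^{k+1}-b^k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
\osc J\le\Big(|J|\sum_{k\in J}\|g^k\|^2\Big)^{1/2}+\sum_{k\in J}\|a^k\|+2\max_{k\in J}\|b^k\|.
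\end{equation}
Fix $N$ and take the intervals $J_l$ of Definition \ref{def:replay}. They are disjoint, so $\min J_l\to\infty$. Since $\sum\|g^k\|^2<\infty$ by Lemma \ref{lem:pert}, and $\sum1/|J_l|=\infty$, we have $\liminf_l|J_l|\sum_{k\in J_l}\|g^k\|^2=0$. Hence one of these intervals, which we call $I_N$, has $\min I_N\ge N$ and $\osc I_N\le1/N$. Any choice of $\tau_N\in I_N$ is good.

In the uniform case, let every interval of cardinality $\ell_N$ contain an $N$-replay, and let $\tau_n\to\infty$. For fixed $N$, \eqref{eq:osc} shows that $\osc\{\tau_n,\dots,\tau_n+\ell_N-1\}\to0$. Choose $n(1)<n(2)<\cdots$ so that this quantity is at most $1/N$ for $n=n(N)$.
\end{proof}

Given a good sequence, let $(k_0^n,\dots,k_{N_n}^n)$ be the replay in $I_n$, and put
\[
p_n^j:=z^{k_j^n},\qquad q_n^j:=y^{k_j^n}.
\]
For each fixed $j$, these points are defined for all large $n$.

\begin{lem}\label{lem:copy}
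For each fixed $j$, the sequences $\{p_n^j\}_n$ and $\{q_n^j\}_n$ are bounded and, as $n\to\infty$,
\begin{gather}
q_n^j-p_n^j-d^{\tau_n}\to0,\qquad G_{W_j}(q_n^j,p_n^j)\to0,\label{eq:copy1}\\
p_n^{j+1}-T_jp_n^j\to0,\qquad q_n^{j+1}-T_jq_n^j\to0.\label{eq:copy2}
\end{gather}
\end{lem}
\begin{proof}
The first limit in \eqref{eq:copy1} holds because $\osc I_n\to0$, and the first in \eqref{eq:copy2} follows from \eqref{eq:replay}. As $\|p_n^0\|\le R$, induction on $j$ shows that $\{p_n^j\}_n$ is bounded. So is $\{q_n^j\}_n$, because $\{d^k\}$ is bounded.

Next, $G_{W_k}(y^k,z^k)=g^k/\lambda_k\to0$. Take $k=k_j^n$. By \eqref{eq:replay} and the boundedness just proved, $W_k$ can be replaced by $W_j$, which gives the second limit in \eqref{eq:copy1}. Finally,
\[
q_n^{j+1}-T_jq_n^j=(p_n^{j+1}-T_jp_n^j)+(q_n^{j+1}-p_n^{j+1})-(q_n^j-p_n^j)+\lambda_jG_{W_j}(q_n^j,p_n^j)\to0.\qedhere
\]
\end{proof}

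The next lemma is our substitute for Fej\'er monotonicity with respect to $C$.

\begin{lem}\label{lem:key}
If $\{\tau_n\}$ is good and $d^{\tau_n}\rightharpoonup u$, then the whole sequence $\|d^k-u\|$ converges.
\end{lem}
\begin{proof}
Let $\{\bar p_n^j\}_j$ and $\{\bar q_n^j\}_j$ be the orbits that start at time $0$ from $p_n^0$ and $q_n^0$. By \eqref{eq:copy2}, nonexpansiveness and induction, $\bar p_n^j-p_n^j\to0$ and $\bar q_n^j-q_n^j\to0$ for each $j$. Thus \eqref{eq:copy1} gives
\begin{equation}\label{eq:weak}
\bar q_n^j-\bar p_n^j\rightharpoonup u\quad\text{as }n\to\infty,\text{ for each }j.
\end{equation}
Fix $s\in\NN$, and let $\{x^j\}$ be the orbit from time $s$ with $x^s=y^s$. For $j\ge s$, the numbers $h_n^j:=\ip{x^j-z^j}{\bar q_n^j-\bar p_n^j}$ satisfy
\[
2h_n^j=\|x^j-\bar p_n^j\|^2+\|z^j-\bar q_n^j\|^2-\|x^j-\bar q_n^j\|^2-\|z^j-\bar p_n^j\|^2.
\]
Each of the four squares is a squared distance between orbits, so it is nonincreasing in $j$. At $j=s$, all four are at most a constant $B_s$ independent of $n$. Therefore
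\[
\sum_{j=s}^{r}|h_n^{j+1}-h_n^j|\le2B_s\quad\text{for all }r\ge s\text{ and all }n.
\]
Let $n\to\infty$, using \eqref{eq:weak}, and then let $r\to\infty$. We find that $\ip{x^j-z^j}{u}$ has bounded variation, and hence converges. By Lemma \ref{lem:pert}(i), the upper and lower limits of $\ip{d^k}{u}$ differ by at most $2\delta_s\|u\|$. Since $s$ is arbitrary, $\ip{d^k}{u}$ converges. As $\|d^k\|$ converges by Lemma \ref{lem:pert}(ii), so does $\|d^k-u\|$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $\{z^k\}$ be a replayable orbit of Algorithm \ref{alg}, let $\{y^k\}$ be a perturbed orbit, and put $d^k:=y^k-z^k$. Then $\{d^k\}$ has exactly one weak cluster point $d$ for which $\|d^k-d\|$ converges. Moreover:
\begin{enumerate}
\item If $\{z^k\}$ is uniformly replayable, then $d^k\rightharpoonup d$.
\item $\sum\|d^{k+1}-d^k\|^2<\infty$. In the absence of errors, $\|d^{k+1}\|^2\le\|d^k\|^2-\gamma\|d^{k+1}-d^k\|^2$.
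\item Without any uniformity, $d^k\to d$ in each of the following cases.
\begin{enumerate}
\item $\HH$ is finite-dimensional.
\item The algorithm is the GDSA method, all $\alpha_i<2$, and some string with a positive weight at some time involves a relaxed projection onto a set $K$ whose bounded subsets are relatively compact.
\item $\{z^k\}$ is constant, all $W_k$ are approximately shrinking, and $\{\Fix W_k\}$ is boundedly regular.
\end{enumerate}
\item If the closure $Z$ of $\{z^k\mid k\in\NN\}$ is compact, then there is an orbit $\{\bar z^k\}\subset Z$ such that $\{\bar z^k+d\}$ is also an orbit. In particular, if $z^k\equiv z$, then $z+d\in C$.
\end{enumerate}
\end{thm}
\begin{proof}
The sequence $\{d^k\}$ is bounded, so Lemma \ref{lem:good} provides a good sequence $\{\tau_n\}$ and a point $d$ with $d^{\tau_n}\rightharpoonup d$. By Lemma \ref{lem:key}, $\|d^k-d\|$ converges. If $u$ is another weak cluster point with this property, then $\ip{d^k}{d-u}$ converges. Its limit equals both $\ip d{d-u}$ and $\ip u{d-u}$, so $u=d$. Below, $p_n^j$ and $q_n^j$ refer to this good sequence.

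(i) By Lemma \ref{lem:good}, every weak cluster point is the weak limit along some good sequence. By Lemma \ref{lem:key} and uniqueness, it equals $d$.

(ii) We have $d^{k+1}-d^k=e^k-g^k$, and both terms are square summable. The inequality follows from Lemma \ref{lem:relax}.

(iii) Since $\|d^k-d\|$ converges, it suffices to find a strongly convergent subsequence of $\{d^{\tau_n}\}$. This settles (a).

In case (b), let $t$ be the string in question, with $\omega_j(t)>0$. By \eqref{eq:copy1} and boundedness, $L_{W_j}(q_n^j,p_n^j)\to0$. Convexity of the squared norm gives
\begin{equation}\label{eq:loss}
L_{W_j}\ge\sum_{t'}\omega_j(t')L_{V_{t'}},
\end{equation}
so $L_{V_t}(q_n^j,p_n^j)\to0$. This quantity is the sum of the values of $L_{U_i}$ at the successive pairs of points along the string, and $L_{U_i}\ge(2-\alpha_i)\alpha_i^{-1}\|G_{U_i}\|^2$. Hence each factor changes the difference of its pair by a vector tending to $0$. Let $(q_n',p_n')$ be the bounded pair to which the relaxed projection is applied. Then $q_n'-p_n'-d^{\tau_n}\to0$ and $G_{P_K}(q_n',p_n')\to0$. Therefore $d^{\tau_n}-(P_Kq_n'-P_Kp_n')\to0$, and the assumption on $K$ gives a convergent subsequence.

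In case (c), $p_n^j$ is a fixed point of $W_j$, so \eqref{eq:copy1} says that $q_n^j-y^{\tau_n}\to0$ and $q_n^j-W_jq_n^j\to0$. Thus $\dist(y^{\tau_n},\Fix W_j)\to0$ for all $j$, and then $\dist(y^{\tau_n},C)\to0$. By Lemma \ref{lem:pert}(i),
\[
\|y^k-P_Cy^{\tau_n}\|\le\delta_{\tau_n}+\dist(y^{\tau_n},C)\quad\text{for }k\ge\tau_n.
\]
So $\{y^k\}$, and with it $\{d^k\}$, is a Cauchy sequence.

(iv) Pass to a subsequence along which $p_n^0\to\bar z^0$, and let $\{\bar z^j\}$ be the orbit of $\bar z^0$. By \eqref{eq:copy2}, $p_n^j\to\bar z^j$, so $\bar z^j\in Z$. By \eqref{eq:copy1}, $q_n^j\rightharpoonup\bar z^j+d$ and $(Id-W_j)q_n^j\to(Id-W_j)\bar z^j$. Theorem \ref{thm:classic}(i) yields $(Id-W_j)(\bar z^j+d)=(Id-W_j)\bar z^j$, that is, $T_j(\bar z^j+d)=\bar z^{j+1}+d$.
\end{proof}

\begin{rem}
Taking $z^k\equiv z\in C$ and using Proposition \ref{prop:suff}(i), we recover Theorem \ref{thm:BC}, now for all tolerable errors. Together with Theorem \ref{thm:opt}, this gives a characterization. An error sequence is tolerable if and only if it preserves weak convergence for all $\limsup$-admissible sequences of firmly nonexpansive operators with a common fixed point, in all Hilbert spaces containing $\HH$.
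\end{rem}

\subsection{Recurrent and random controls}

\begin{cor}\label{cor:rec}
Suppose that the control is recurrent and that some orbit is bounded. Let $\{z^k\}$ be any orbit and $\{y^k\}$ any perturbed orbit.
\begin{enumerate}
\item If the control is uniformly recurrent, then $y^k-z^k$ converges weakly.
\item In cases (a) and (b) of Theorem \ref{thm:main}(iii), $y^k-z^k$ converges strongly.
\item If $\HH$ is finite-dimensional, then $y^k-x^k\to0$ for an orbit $\{x^k\}$ which is itself recurrent: for some $\tau_n\to\infty$, we have $x^{\tau_n+j}\to x^j$ for all $j$.
\end{enumerate}
\end{cor}
\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{prop:suff} and Theorem \ref{thm:main}. For (iii), note that $\{y^k\}$ is bounded. Choose $n$-returns $\tau_n\to\infty$ and pass to a subsequence with $y^{\tau_n}\to x^0$. Let $\{x^k\}$ be the orbit of $x^0$. Since $e^k\to0$ and $T_{\tau_n+j}\to T_j$ uniformly on bounded sets, $y^{\tau_n+j}\to x^j$ for all $j$. By (ii), $y^k-x^k\to d$ for some $d$, so $x^{\tau_n+j}\to x^j-d$. The closure $X$ of $\{x^j\mid j\in\NN\}$ thus satisfies $X-d\subset X$. Since $X$ is bounded, $d=0$.
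\end{proof}

Boundedness can be read off the input operators. For the GDSA method, let $\pi_k$ be the total weight at time $k$ of the strings containing the index $1$.

\begin{lem}\label{lem:growth}
Let $U_1$ be the $\alpha_1$-relaxation of the projection onto a bounded set, with $\alpha_1<2$. Then there are $c>0$ and $c'\in(0,1)$, independent of the weights and of the $\lambda_k$, such that
\[
\|T_kx\|\le(1-c'\pi_k)\|x\|+c\quad\text{for all }k\text{ and }x.
\]
In particular, all orbits are bounded if $\{k\mid\pi_k\ge\delta\}$ has bounded gaps for some $\delta>0$.
\end{lem}
\begin{proof}
There is $c_0>0$ with $\|U_ix\|\le\|x\|+c_0$ for all $i$ and $\|U_1x\|\le|1-\alpha_1|\,\|x\|+c_0$. Thus $\|W_kx\|\le\big(1-(1-|1-\alpha_1|)\pi_k\big)\|x\|+Mc_0$. The decomposition in Lemma \ref{lem:relax} gives the inequality with $c':=\kappa(1-|1-\alpha_1|)$ and $c:=(1+\rho)Mc_0$. If every interval of cardinality $\ell$ contains a time with $\pi_k\ge\delta$, then every orbit satisfies $\|x^{k+\ell}\|\le(1-c'\delta)\|x^k\|+\ell c$, and so is bounded.
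\end{proof}

\begin{cor}\label{cor:random}
For the GDSA method, let all $\alpha_i<2$ and let $U_1$ be a relaxed projection onto a compact set. Suppose that $\{(\omega_k,\lambda_k)\}$ is a stationary ergodic process with $\mathbb E\pi_0>0$. Then, almost surely, the difference of any two perturbed orbits converges strongly.
\end{cor}
\begin{proof}
Extend the process to a stationary ergodic process indexed by all integers, and set
\[
r_k:=c\sum_{n=0}^\infty\prod_{i=1}^n(1-c'\pi_{k-i}).
\]
By Birkhoff's ergodic theorem the products decay geometrically, so $r_k<\infty$ almost surely. Also $r_{k+1}=(1-c'\pi_k)r_k+c$. By Lemma \ref{lem:growth}, the orbit with $z^0=0$ satisfies $\|z^k\|\le r_k$.

The process $\xi_k:=(\omega_k,\lambda_k,r_k)$ is stationary and takes values in a Euclidean space. By Poincar\'e's recurrence theorem for the shift, almost surely there are $\tau_n\to\infty$ with $\xi_{\tau_n+j}\to\xi_j$ for all $j$. By Remark \ref{rem:data} and Proposition \ref{prop:suff}(ii) with $R:=r_0+1$, the orbit $\{z^k\}$ is replayable. Almost surely some $\pi_k$ with $k\ge0$ is positive. Now apply Theorem \ref{thm:main}(iii)(b) to each of the two perturbed orbits.
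\end{proof}

\subsection{Limitations, and a result for arbitrary controls}

Our two counterexamples live in $\RR^3=\RR\times\mathbb C$. Put $Q_\theta v:=\frac12(1+e^{2i\theta})v=(\cos\theta)e^{i\theta}v$. For $|v|,|v'|\le1$,
\[
\ip{Q_\theta v-Q_{\theta'}v'}{(v-Q_\theta v)-(v'-Q_{\theta'}v')}=\tfrac14\big(|v-v'|^2-|e^{2i\theta}v-e^{2i\theta'}v'|^2\big)\ge-|\theta-\theta'|.
\]
Let $X\subset\RR$, $F:X\to X$ and $\Theta:X\to[0,1]$ satisfy
\begin{equation}\label{eq:slack}
(Fh-Fh')\big((h-Fh)-(h'-Fh')\big)\ge|\Theta(h)-\Theta(h')|\quad(h,h'\in X).
\end{equation}
Then $(h,v)\mapsto(Fh,Q_{\Theta(h)}v)$ is firmly nonexpansive on $X\times\{|v|\le1\}$, and it extends to $\RR^3$ by Theorem \ref{thm:classic}(ii). We iterate such operators with $\lambda_k=1$. The orbits of $(h_0,0)$ and $(h_0,1)$ are $(h_k,0)$ and $(h_k,v_k)$, where $v_k=\prod_{l<k}(\cos\theta_l)e^{i\theta_l}$ and $\theta_l:=\Theta(h_l)$. If
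\begin{equation}\label{eq:spiral}
\sum\theta_k=\infty\quad\text{and}\quad\sum\theta_k^2<\infty,
\end{equation}
then $\{v_k\}$ accumulates on a whole circle of positive radius, so the difference of the orbits diverges.

\begin{example}\label{ex:unb}
\emph{Boundedness cannot be omitted from Corollary \ref{cor:rec}, even for a constant control.} Let $\theta_k:=1/(k+1)$, $h_0:=0$ and $h_{k+1}:=h_k+1+\theta_k$. On $X:=\{h_k\mid k\in\NN\}$ put $Fh_k:=h_{k+1}$ and $\Theta(h_k):=\theta_k$. For $k<l$, the left side of \eqref{eq:slack} is $(h_{l+1}-h_{k+1})(\theta_k-\theta_l)\ge\theta_k-\theta_l$. Clearly \eqref{eq:spiral} holds.
\end{example}

\begin{example}\label{ex:adm}
\emph{Boundedness and $\limsup$-admissibility do not suffice, even if all blocks of a given length $p$ recur with bounded gaps.} Let $A$ be a binary word which begins and ends with $0$ and contains all binary words of length $p$. Let $B$ consist of $|A|$ ones, and put $u_n:=BA^nB$. Form the word $i_0i_1\cdots$ by writing $9^{|u_n|+1}+1$ copies of $A^nB$, successively for $n=1,2,\dots$. Then $A$ occurs with bounded gaps. The word $B$ occurs only where it was written, so the number $\nu_n$ of occurrences of $u_n$ is finite and at least $9^{|u_n|+1}$.

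Let $X$ be the Cantor set of points $h=\sum_{r\ge1}2c_r3^{-r}$ with digits $c_r\in\{0,1\}$, and let $F_ih:=(h+2i)/3$ for $i=0,1$. If $h_0:=0$ and $h_{k+1}:=F_{i_k}h_k$, then $h_k$ has the digits $i_{k-1},\dots,i_0,0,0,\dots$. Let $\chi_n(h):=1$ if the first $|u_n|$ digits of $h$, read backwards, spell $u_n$, and $\chi_n(h):=0$ otherwise. Put $\Theta:=\sum_n\chi_n/\nu_n$. If $h$ and $h'$ first differ in digit $r$, then $|h-h'|\ge3^{-r}$ and
\[
|\Theta(h)-\Theta(h')|\le\sum_{|u_n|\ge r}9^{-|u_n|-1}\le\tfrac18\,9^{-r}\le\tfrac29|h-h'|^2.
\]
This is \eqref{eq:slack} for both $F_0$ and $F_1$. Since $\sum_k\chi_n(h_k)=\nu_n$, we have $\sum\theta_k=\infty$, and Minkowski's inequality gives $(\sum\theta_k^2)^{1/2}\le\sum\nu_n^{-1/2}<\infty$. So the two resulting operators, applied in the order $i_0,i_1,\dots$, have two bounded orbits with a divergent difference.
\end{example}

For projections onto many common constraint sets this phenomenon cannot occur. Following \cite{ASW}, a convex set $K$ is \emph{locally nonconical} if, whenever $x,x'\in K$ and $K\ni x_n\to x$, we have $x_n+\frac12(x'-x)\in K$ for all large $n$.

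\begin{example}
Strictly convex bodies are locally nonconical, and the property passes to finite intersections. It also holds for $K=\{g\le0\}$, where $g$ is convex and real-analytic on a Euclidean space. Indeed, the case $g(\frac12(x+x'))<0$ follows from continuity. Otherwise $g$ vanishes on $[x,x']$ by convexity, and hence on $x+\RR(x'-x)$ by analyticity. A finite convex function which is constant on a line is constant on all parallel lines, so $g(x_n+\frac12(x'-x))=g(x_n)\le0$. Thus every set given by finitely many convex analytic inequalities is locally nonconical. This includes polyhedra and ellipsoids.
\end{example}

\begin{thm}\label{thm:lnc}
Let $\HH$ be finite-dimensional, and let each $U_i$ be the $\alpha_i$-relaxation, with $\alpha_i<2$, of the projection onto a closed, locally nonconical convex set. Let the weights $\omega_k$ and the parameters $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$ of the GDSA method be arbitrary. If some orbit is bounded, then the difference of any two perturbed orbits converges.
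\end{thm}
\begin{proof}
By Lemma \ref{lem:pert}(i) and the Cauchy criterion, it suffices to treat $d^k:=x^k-z^k$ for two exact orbits from a common time. They are bounded, and $d^{k+1}-d^k\to0$ by Lemma \ref{lem:relax}.

\emph{Step 1.} Let $V$ be a string operator, and let $x_n\to x$, $z_n\to z$ and $d:=x-z$. We claim that there is $c$ with
\begin{equation}\label{eq:angle}
|\ip d{G_V(x_n,z_n)}|\le cL_V(x_n,z_n)\quad\text{for all large }n.
\end{equation}
If $L_V(x,z)>0$, this follows from continuity. Otherwise, since all $\alpha_i<2$, each factor of $V$ preserves the difference $d$ of the limit pair. Both $G$ and $L$ are additive along a string, so it is enough to consider $V=(P_K)_\alpha$ with $P_Kx-P_Kz=d$.

Put $p_n:=P_Kx_n$ and $q_n:=P_Kz_n$. Local nonconicality at the midpoint of $P_Kx$ and $P_Kz$ gives $\frac12(p_n+q_n)\pm d/4\in K$ for large $n$. Testing the variational inequality of the projection with these two points yields
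\[
|\ip d{x_n-p_n}|\le2\ip{p_n-q_n}{x_n-p_n},\qquad|\ip d{z_n-q_n}|\le2\ip{q_n-p_n}{z_n-q_n}.
\]
With $\Delta_n:=(x_n-p_n)-(z_n-q_n)$, we have $G_V(x_n,z_n)=\alpha\Delta_n$ and
\[
L_V(x_n,z_n)=2\alpha\ip{p_n-q_n}{\Delta_n}+\alpha(2-\alpha)\|\Delta_n\|^2\ge\alpha|\ip d{\Delta_n}|.
\]
This proves \eqref{eq:angle}.

\emph{Step 2.} Fix $d\in\HH$. There are $c,\eta>0$ such that $|\ip d{G_{V_t}(x^k,z^k)}|\le cL_{V_t}(x^k,z^k)$ for all strings $t$ and all $k$ with $\|d^k-d\|<\eta$. Otherwise, choosing violations for $c=n$ and $\eta=1/n$, and passing to a subsequence with a fixed string and convergent points, we would contradict \eqref{eq:angle}. Now $G_{T_k}=\lambda_k\sum_t\omega_k(t)G_{V_t}$, while Lemma \ref{lem:relax} and convexity give $L_{T_k}\ge\kappa L_{W_k}$. Together with \eqref{eq:loss}, this shows that
\begin{equation}\label{eq:local}
|\ip d{d^{k+1}-d^k}|\le\frac{(1+\rho)c}\kappa\big(\|d^k\|^2-\|d^{k+1}\|^2\big)\quad\text{whenever }\|d^k-d\|<\eta.
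\end{equation}

\emph{Step 3.} Let $E(d)$ be the linear space of all $u$ such that
\[
\sum_{k:\ \|d^k-d\|<\eta}|\ip u{d^{k+1}-d^k}|<\infty\quad\text{for some }\eta>0.
\]
By \eqref{eq:local}, $d\in E(d)$ for every $d$. Choose a cluster point $d$ of $\{d^k\}$ for which $E:=E(d)$ has the largest dimension. Using a basis of $E$, we find $\eta>0$ with
\begin{equation}\label{eq:var}
\sum_{k:\ \|d^k-d\|<\eta}\|P_E(d^{k+1}-d^k)\|<\infty.
\end{equation}
If $d'$ is a cluster point with $\|d'-d\|<\eta$, then $E(d')\supset E$. By maximality $E(d')=E$, so $d'\in E$.

Suppose that $d^k\not\to d$. Take $r\in(0,\eta)$ with $\|d^k-d\|\ge r$ infinitely often, and take $k_n\to\infty$ with $d^{k_n}\to d$. Let $l_n$ be the first time after $k_n$ with $\|d^{l_n}-d\|\ge r$. Since $d^{k+1}-d^k\to0$, a subsequence of $\{d^{l_n}\}$ converges to a point $d'$ with $\|d'-d\|=r$. Then $0\ne d'-d\in E$. But \eqref{eq:var} gives $P_E(d^{l_n}-d^{k_n})\to0$, so $P_E(d'-d)=0$, a contradiction.
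\end{proof}

The boundedness assumption holds, for example, in the situation of Lemma \ref{lem:growth}. For affine and polyhedral sets, see also \cite{Mes,RC}.

\section{Application to the Superiorization Methodology}\label{sec:sm}

Superiorization interlaces a feasibility-seeking algorithm with steps intended to reduce an objective function. In Algorithm 5.1 of \cite{BC}, the normalized negative subgradient steps made at time $k$ add up to a vector $s^k$ with $\sum\|s^k\|<\infty$. Our results also permit a second, square summable step, which is withdrawn after $T_k$ has been applied.

\begin{alg}\label{alg:sm}
Given $w^0\in\HH$, iterate
\[
w^{k+1}:=T_k(w^k+s^k+b^k)-b^k,
\]
where $s^k$ and $b^k$ may depend on the iterates, $\sum\|s^k\|<\infty$ and $\sum\|b^k\|^2<\infty$.
\end{alg}

\begin{cor}
The convergence assertions of Theorems \ref{thm:main} and \ref{thm:lnc} and of Corollaries \ref{cor:rec} and \ref{cor:random} hold with a sequence $\{w^k\}$ generated by Algorithm \ref{alg:sm} in place of a perturbed orbit.
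\end{cor}
\begin{proof}
Put $y^k:=w^k+b^k$ and $a^k:=T_k(y^k+s^k)-T_ky^k$. Then $\|a^k\|\le\|s^k\|$ and $y^{k+1}=T_ky^k+a^k+b^{k+1}-b^k$. So $\{y^k\}$ is a perturbed orbit, and $\{y^k-w^k\}$ is square summable.
\end{proof}

With $b^k=0$ and a constant orbit, this gives Corollary 5.2 of \cite{BC}. It makes no claim about the objective function values attained.

\section{Conclusion}\label{sec:con}

Read as a statement about differences of orbits, the convergence theorem for the GDSA method does not require the output operators to be consistent. Boundedness and recurrence of the control can take the place of that assumption, with uniform recurrence used only for weak convergence in the absence of compactness. For projections onto locally nonconical sets in a Euclidean space, boundedness alone suffices. In all these results the perturbations may range over the tolerable sequences, a class strictly larger than the summable ones.

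\end{document}
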